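# Transferring Model Comparisons Between Rényi Divergence Frontiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Rényi divergence frontiers assign to a generative model a continuum of precision-recall curves, one inclusive and one exclusive for each order. Suppose that one model beats another along an entire frontier. On which other frontiers must it win? We answer this for all positive orders and arbitrary distributions. For orders above one the two families interlace: an inclusive win at order $\alpha$ forces an exclusive win at order $\alpha$, which forces an inclusive win at order $\alpha-1$, and neither step can be improved. We also solve the problem at finite orders for frontiers of three or more distributions, where the interlacing disappears. The classical chain "degraded, less noisy, more capable" for binary-input channels is one instance of the classification. As a new consequence, a more capable channel has at least as large a random coding exponent, for every finite input alphabet.

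## 1 INTRODUCTION

A single score cannot tell whether a generative model produces poor samples or misses part of the data. Sajjadi et al. (2018) therefore proposed a precision-recall curve for distributions. Djolonga et al. (2020) placed it at the end of a family of curves, the inclusive and exclusive frontiers of the Rényi divergences $D_\alpha$. Another member, the inclusive frontier of order one, underlies the MAUVE score (Pillutla et al., 2021).

These curves are drawn in order to compare models, and the comparison is unambiguous when one curve is better everywhere. Whether that verdict depends on the chosen frontier is less clear. A win at order infinity carries over to every order, by Blackwell's theorem and data processing. Two finite-order cases are classical channel orderings under different names (§5). We know of no general answer.

**Contributions** (1) We show that each frontier compares models through a smoothing of the difference between their precision-recall curves. (2) We determine exactly when a win on one frontier forces a win on another. (3) We do the same at finite orders for any number of distributions. (4) We deduce all implications between the finite-order Rényi versions of the more capable channel order. (5) We determine the possible pairs of orders at which a win on the KL frontier stops holding.

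For intuition, consider two failure modes. In the first, the target $(3/4,1/4)$ is modeled by $(1/4,3/4)$, so the modes are reweighted. In the second, the target $(\delta,1-\delta,0)$ is modeled by $(0,1-\delta,\delta)$, so one mode is dropped and another is invented. This is the standard comparison of a symmetric channel with an erasure channel (El Gamal and Kim, 2011). The first model wins on the precision-recall curve when $\delta\ge1/2$, on the exclusive frontier of order two when $\delta\ge1/4$, and on the inclusive KL frontier when $\delta$ is at least about $0.189$. The verdict thus depends on the frontier, and some wins appear stronger than others.

## 2 FRONTIER DOMINANCE

### 2.1 A Single Index

We put both families on one axis by writing

$$
\Delta_\beta(P,R)=\begin{cases}D_\beta(P\,\|\,R),&0<\beta\le\infty,\\ D_{1-\beta}(R\,\|\,P),&-\infty\le\beta\le0.\end{cases}
$$

The inclusive frontier of order $\alpha>0$ has *index* $\beta=\alpha$, and the exclusive one has index $\beta=1-\alpha$. The overlap for $0<\alpha<1$ is consistent, since $D_\alpha(R\|P)=\frac{\alpha}{1-\alpha}D_{1-\alpha}(P\|R)$. The auxiliary distribution $R$ is unrestricted throughout. Lowercase letters denote densities with respect to a common dominating measure.

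### 2.2 Dominance and Transfer

**Definition 1 (Dominance).** For a tuple $\mathbf P=(P_1,\dots,P_m)$, let $U_\beta(\mathbf P)$ be the closure of

$$
\{t\in\mathbb R^m:\ \text{some } R \text{ has }\Delta_\beta(P_i,R)\le t_i\text{ for all }i\}.
$$

We say that $\mathbf P$ *wins* against $\mathbf P'$ at index $\beta$, written $\mathbf P\succeq_\beta\mathbf P'$, if $U_\beta(\mathbf P)\supseteq U_\beta(\mathbf P')$.

For a target $P$ and a model $Q$, the set $U_\beta(P,Q)$ is the region on and above the frontier. A win means that the frontier is nowhere worse.

**Definition 2 (Transfer).** We write $\beta\Rightarrow\gamma$ if $(P,Q)\succeq_\beta(P',Q')$ always implies $(P,Q)\succeq_\gamma(P',Q')$.

Requiring a common target gives the same relation. The pairs $(P\otimes P',Q\otimes P')$ and $(P\otimes P',P\otimes Q')$ have the same frontiers as the original ones.

## 3 CHARACTERIZATION OF THE TRANSFERS

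The geometric mean of precision and recall at slope $e^x$ is

$$
T_{P,Q}(x)=\int\min(e^{x/2}p,\ e^{-x/2}q).
$$

We call $w=T_{P,Q}-T_{P',Q'}$ the *gap* of two pairs. It is continuous and satisfies $|w(x)|\le e^{-|x|/2}$. For finite $\beta\ne0$, define

$$
K_\beta(x)=\big(2\cosh(\beta x/2)\big)^{1/\beta-2}.
$$

**Proposition 1.** *The relation $(P,Q)\succeq_\beta(P',Q')$ is equivalent to*

- *$K_\beta*w\ge0$ everywhere, for finite $\beta\neq0$;*
- *$\int e^{sx}w(x)\,dx\ge0$ for all $|s|<1/2$, for $\beta=0$;*
- *$w\ge0$ everywhere, for $\beta=\pm\infty$.*

The problem is now to compare these kernels. Let $\mathcal H=\{\frac12,\frac13,\frac14,\dots\}$. For $\frac13<\gamma<\frac12$ and $\beta>1-\gamma$, put

$$
\Lambda(\beta,\gamma)=\frac{\Gamma(1-\frac\gamma\beta)\,\Gamma(1-\frac{1-\gamma}\beta)}{4\pi\gamma\,|\Gamma(2-\frac1\gamma)|}\int_{\mathbb R}\left|\frac{\Gamma\big(1-\frac{1/2+i\omega}{\gamma}\big)}{\Gamma\big(1-\frac{1/2+i\omega}{\beta}\big)}\right|^2d\omega ,
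$$

and let $\tau(\gamma)=\min\{\beta>1-\gamma:\Lambda(\beta,\gamma)\le1\}$. We will show that the minimum exists and that

$$
1-\gamma<\tau(\gamma)\le(1+\gamma)/2<3/4. \tag{1}
$$

The following is our main result.

**Proposition 2.** *The set of $\gamma\in[-\infty,\infty]$ with $\beta\Rightarrow\gamma$ is given by this table.*

| Index of the known win | Indices of the forced wins |
|---|---|
| $\beta=\pm\infty$ | all |
| $-\infty<\beta\le0$ | $[\beta,-\beta]\cup\mathcal H$ |
| $0<\beta\le\frac12$ | $\{\beta\}$ |
| $\frac12<\beta<\frac34$ | $[1-\beta,\beta]\setminus\{\gamma\in(\frac13,\frac12):\beta<\tau(\gamma)\}$ |
| $\frac34\le\beta<\infty$ | $[1-\beta,\beta]$ |

*Every other transfer fails for some target and two models that are strictly positive distributions on a finite set.*

*Proof sketch.* For each valid transfer we write the second kernel as a positive mixture of translates of the first, or as a limit of such mixtures. Conversely, a transfer forces the second kernel to inherit every constant-coefficient linear differential inequality satisfied by the first. This constrains its exponential rate and its strip of analyticity. The set $\mathcal H$ consists of the indices whose kernels are entire. ∎

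For $\alpha>1$, the table gives

$$
\boxed{\ \text{inclusive order }\alpha\ \Rightarrow\ \text{exclusive order }\alpha\ \Rightarrow\ \text{inclusive order }\alpha-1.\ }
$$

Neither conclusion extends to a larger order, apart from the isolated inclusive orders in $\mathcal H$.

## 4 FRONTIERS OF SEVERAL DISTRIBUTIONS

Definition 1 also measures how closely $m\ge3$ distributions agree. We write $\beta\Rightarrow_m\gamma$ for transfer between $m$-tuples, assuming that the members of each tuple are mutually absolutely continuous.

**Proposition 3.** *Let $m\ge3$ and let $\beta,\gamma$ be finite. Then $\beta\Rightarrow_m\gamma$ if and only if*

$$
\gamma\in\begin{cases}[\frac12,\beta],&\beta\ge\frac12,\\[2pt] \{\beta\},&0<\beta<\frac12,\\[2pt] \big[\beta,\ \min(-\beta,\frac1{m-1})\big]\cup\mathcal H,&\beta\le0.\end{cases}
$$

*The transfers in the first line need no assumption on supports.*

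*Proof sketch.* Multiplying the weights of a power mean by independent stable variables changes its exponent. The resulting expectation diverges for $0<\gamma\le1$, but after subtracting linear terms it converges for all $\gamma>1/2$. A Gaussian integral carries negative indices to positive ones. The additional obstructions are the signs of mixed partial derivatives. ∎

In particular, with three distributions no inclusive frontier of finite order at least one controls an exclusive frontier of finite order at least one, or conversely.

## 5 CONNECTIONS TO EXISTING WORK

Dominance of precision-recall curves is Blackwell's (1953) order on binary experiments, with the less informative pair winning. Siry et al. (2023) relate these curves to Lorenz and ROC curves, and link them to divergence frontiers through the integral representation of $f$-divergences (Liese and Vajda, 2006). Proposition 1 is that representation in logarithmic coordinates. Our contribution is the comparison of the resulting kernels. Mu et al. (2021) relate Rényi divergences to Blackwell dominance of many independent copies, whereas our statements involve no such limit.

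A tuple can also be read as the rows of a channel $W$. Sibson's information at input distribution $\lambda$ is

$$
I_\alpha(\lambda,W)=\frac{\alpha}{\alpha-1}\log\int\Big(\sum_i\lambda_ip_i^\alpha\Big)^{1/\alpha},
$$

with $I_1$ the mutual information. Gallager's function is $E_0(\rho,\lambda,W)=\rho I_{1/(1+\rho)}(\lambda,W)$.

Hirche (2025) calls $W$ *$\alpha$-more capable* than $V$ if $I_\alpha(\lambda,W)\ge I_\alpha(\lambda,V)$ for all $\lambda$, and finds the extremal binary-input symmetric-output channels at each fixed $\alpha$. The case $\alpha=1$ is the more capable order of Körner and Marton (1977), which follows from their less noisy order. For binary inputs, that implication is the entry $-1\Rightarrow1$ of our table. Guillén i Fàbregas et al. (2013) and Alsan (2013) compare $E_0$ across orders, for uniform binary inputs and with one channel a binary erasure or binary symmetric channel. Our results cover arbitrary channels and input distributions.

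**Proposition 4.** *Consider channels with $m$ inputs and finite positive orders.*

1. *If $\frac12\le\alpha'\le\alpha$, then $\alpha$-more capable implies $\alpha'$-more capable. For $m\ge3$ there is no other implication between distinct orders.*
2. *If $W$ is more capable than $V$, then $E_0(\rho,\lambda,W)\ge E_0(\rho,\lambda,V)$ for all $\lambda$ and all $0\le\rho\le1$. For $m=2$ this holds for all $\rho\ge0$. For $m\ge3$ it can fail at every $\rho>1$.*
3. *For $m=2$, $\alpha$-more capable implies less noisy exactly when $\alpha\ge2$. Less noisy implies $\alpha$-more capable exactly when $\alpha\le1$.*

The second claim orders the random coding exponents at every rate. For binary inputs it also orders the sphere packing exponents.

## 6 PRACTICAL CONSIDERATIONS

**Choosing a frontier** The two KL frontiers are unequal as evidence. An inclusive KL win implies a win at every order in $(0,1]$ in both families. An exclusive KL win does not imply an inclusive one. The smallest exclusive order that does is two.

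**Reporting a comparison** Two numbers describe how far a KL win extends to higher orders.

**Proposition 5.** *Suppose that $(P,Q)\succeq_1(P',Q')$. The orders $\alpha\ge1$ of inclusive wins form a closed interval $[1,u]$, and those of exclusive wins form a closed interval $[1,v]$, where*

$$
1\le u\le v\le u+1\le\infty .
$$

*Every such $(u,v)$ occurs. The case $u=v=\infty$ is dominance of the precision-recall curves.*

Changing the order within $[1,\infty]$ can thus make two frontiers cross. It cannot reverse a win: opposite wins would both transfer to index $0$, so the Laplace transform of $w$ would vanish and the pairs would tie at every index.

**Approximations** These statements apply to quantized or fitted distributions if the same approximations are used at every order. They do not cover frontiers in which $R$ is restricted to a parametric family.

## 7 CONCLUSIONS

We have determined all implications between comparisons by Rényi frontiers of positive order, and their finite-order analogues for several distributions. Above order one, the inclusive and exclusive families are at most one order apart, and this is special to pairs. One boundary of the classification, $\tau$, is specified by an integral for which we have no closed form.

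## A Proofs

### A.1 Scalarization

For $t\in[0,\infty)^m$ and finite $\beta\notin\{0,1\}$, let

$$
\phi_\beta(t)=\operatorname{sign}(\beta-1)\Big(\sum_it_i^\beta\Big)^{1/\beta},
$$

with value $0$ if $\beta<0$ and some $t_i=0$. Let $\phi_1(t)=\sum_it_i\log(t_i/\sum_jt_j)$, $\phi_\infty=\max$ and $\phi_{-\infty}=-\min$. For $z\in(0,\infty)^m$, put

$$
J_\beta(z;\mathbf P)=\int\phi_\beta(z_1p_1,\dots,z_mp_m),\qquad J_0(z;\mathbf P)=-\int\prod_ip_i^{z_i/\sum_jz_j}.
$$

The first lemma is the scalarization of Djolonga et al. (2020), in the form that we need.

**Lemma 1.** *$\mathbf P\succeq_\beta\mathbf P'$ if and only if $J_\beta(z;\mathbf P)\le J_\beta(z;\mathbf P')$ for all $z$.*

*Proof.* Let $\beta\notin\{0,1\}$ be finite and set $\epsilon=\operatorname{sign}(\beta(\beta-1))$. The quantity $g_i(R)=\epsilon\int p_i^\beta r^{1-\beta}$ is convex in $R$, and is a continuous strictly increasing function of $\Delta_\beta(P_i,R)$. So dominance is equivalent to inclusion of the closures of the convex sets $\{t:t\ge g(R)\text{ for some }R\}$. For $0<\beta<1$, distributions $R$ with an infinite divergence add nothing to this closure, since they can be mixed with a small amount of $\frac1m\sum_iP_i$.

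These sets are upward closed and bounded below. By separation, inclusion is decided by the numbers $\inf_R\sum_i\lambda_ig_i(R)$ with all $\lambda_i>0$. Put $f=(\sum_i\lambda_ip_i^\beta)^{1/\beta}$ and $Z=\int f$. Nonnegativity of Rényi divergences gives

$$
\inf_R\ \epsilon\int f^\beta r^{1-\beta}=\epsilon Z^\beta,
$$

attained at $r=f/Z$, with value $+\infty$ if $Z=0$. This is a strictly increasing function of $J_\beta(z)$ at $z_i=\lambda_i^{1/\beta}$.

For $\beta\in\{0,1\}$, take $g_i=\Delta_\beta(P_i,\cdot)$ and $\sum_i\lambda_i=1$. The infima are $-\log(-J_0(\lambda))$ and $J_1(\lambda)-\sum_i\lambda_i\log\lambda_i$.

Finally, $t\in U_\infty$ means $J_\infty(e^{-t})\le1$, and $t\in U_{-\infty}$ means $J_{-\infty}(e^t)\le-1$. Homogeneity in $z$ finishes these two cases. ∎

*Proof of Proposition 1.* For finite $\beta\neq0$, define

$$
\psi(p,q)=\frac{(p^\beta+q^\beta)^{1/\beta}-(p+q)\mathbf 1_{\beta>0}}{1-\beta},
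$$

with $\psi=-\phi_1$ if $\beta=1$. The function $f(t)=\psi(1,t)$ has $f(0+)=0$, $f'(\infty)=0$ and

$$
-f''(t)=t^{\beta-2}(1+t^\beta)^{1/\beta-2}=t^{-3/2}K_\beta(\log t).
$$

Hence $f(t)=-\int_0^\infty\min(s,t)f''(s)\,ds$. Substituting $s=e^x$ and using homogeneity,

$$
\psi(p,q)=\int K_\beta(x)\min(e^{x/2}p,e^{-x/2}q)\,dx .
$$

Linear terms have the same integral for both pairs. So at $z=(e^{y/2},e^{-y/2})$, the difference $J_\beta(z;P',Q')-J_\beta(z;P,Q)$ is a positive multiple of $(K_\beta*w)(y)$. For $\beta=\pm\infty$ it equals $w(y)$. For $\beta=0$, use

$$
\int e^{sx}T_{P,Q}(x)\,dx=\frac1{1/4-s^2}\int p^{1/2-s}q^{1/2+s}.
$$

Lemma 1 now gives all three claims. ∎

### A.2 Positive Mixtures of Kernels

For $b>0$ and real $c$, let $k_{b,c}(x)=(2\cosh(bx/2))^{-2c/b}$, which is asymptotic to $e^{-c|x|}$. Then

$$
K_\beta=k_{\beta,\,\beta-1/2}\quad(\beta>0),\qquad K_\beta=k_{|\beta|,\,|\beta|+1/2}\quad(\beta<0).
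$$

Writing $\partial=d/dx$, differentiation gives

$$
(c^2-\partial^2)k_{b,c}=2c(2c+b)\,k_{b,c+b}. \tag{2}
$$

For $|\operatorname{Re}s|<c$, the beta integral and the product formula for $\Gamma$ give

$$
M_{b,c}(s):=\int e^{sx}k_{b,c}(x)\,dx=\frac{\Gamma(\frac{c+s}b)\Gamma(\frac{c-s}b)}{b\,\Gamma(2c/b)},\qquad \frac{M_{b,c}(0)}{M_{b,c}(s)}=\prod_{j\ge0}\Big(1-\frac{s^2}{(c+jb)^2}\Big). \tag{3}
$$

Fix a gap $w$. Let $\mathcal C$ be the cone of functions $k\ge0$ with $k*w\ge0$ and $k(x)=O(e^{\theta|x|})$ for some $\theta<1/2$. If $k\in\mathcal C$ and $\mu$ is a positive measure, then Fubini's theorem gives $k*\mu\in\mathcal C$ whenever $k*\mu$ obeys such a growth bound.

**Lemma 2.** *Suppose that $k_{b,c}\in\mathcal C$ with $c>0$, and let $0<b'\le b$. Then $\mathcal C$ contains*

1. *$k_{b',c'}$ for $0<c'\le c$;*
2. *$e^{sx}$ for $|s|\le c$ with $|s|<1/2$;*
3. *$k_{b',-a}$ for $0\le a<1/2$ with $\max(a,b'/2)\le c$.*

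*Proof.* (1) Put $A_j=c+jb$ and $B_j=c'+jb'\le A_j$. By (3), the ratio $M_{b',c'}(i\omega)/M_{b,c}(i\omega)$ is a positive constant times

$$
\prod_{j\ge0}\frac{1+\omega^2/A_j^2}{1+\omega^2/B_j^2}=\prod_{j\ge0}\left[\frac{B_j^2}{A_j^2}+\Big(1-\frac{B_j^2}{A_j^2}\Big)\frac1{1+\omega^2/B_j^2}\right].
$$

Each factor is the characteristic function of a mixture of $\delta_0$ and a Laplace law. The product is continuous, so it is a characteristic function by Lévy's theorem. Thus $k_{b',c'}=k_{b,c}*\mu$ with $\mu\ge0$.

(2) For $|s|<c$ we have $k_{b,c}*e^{s\,\cdot}=M_{b,c}(s)e^{s\,\cdot}$. The case $|s|=c<1/2$ follows by dominated convergence.

(3) For $0\le\nu<1$, pairing $y$ with $-y$ and substituting $\sinh y=u\cosh x$ gives

$$
\int_{\mathbb R}\frac{|\sinh y|^\nu}{\cosh(x-y)}\,dy=\int_0^\infty\frac{2\cosh x\cosh y\,\sinh^\nu y}{\cosh^2x+\sinh^2y}\,dy=2\cosh^\nu x\int_0^\infty\frac{u^\nu\,du}{1+u^2}.
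$$

Since $k_{b',b'/2}\in\mathcal C$ by part 1, rescaling proves the claim for $a<b'/2$. For $a=b'/2$ the function is $2\cosh(ax)$, and part 2 applies.

For $a>b'/2$ we have

$$
k_{b',-a}=2\cosh(a\,\cdot)+(2a-b')\,e^{-a|\cdot|}*k_{b',b'-a}.
$$

Indeed, the convolution converges because $|a-b'|<a$. Both sides are even, both are asymptotic to $e^{a|x|}$, and by (2) their difference is annihilated by $a^2-\partial^2$. The function $k_{b',b'-a}$ lies in $\mathcal C$ by part 1 if $a<b'$, and by induction on $\lfloor a/b'\rfloor$ otherwise. ∎

### A.3 Obstructions

**Lemma 3.** *If $\int e^{|x|/2}|\sigma|<1$ and $\int e^{\pm x/2}\sigma=0$, then $w=e^{-|\cdot|/2}*\sigma$ is a gap. In particular, each $w\in C_c^\infty$ has a positive multiple that is a gap. If the latter gives a win at $\beta$ but not at $\gamma$, then so do two strictly positive pairs on finite sets.*

*Proof.* The positive and negative parts $\sigma^+,\sigma^-$ have the same integrals $A_\pm<1$ against $e^{\pm x/2}$. Choose $\kappa>0$ and $x_0$ with $\kappa e^{\pm x_0/2}=1-A_\pm$. Put $\mu=\sigma^+dx+\kappa\delta_{x_0}$, and let $P=e^{-x/2}\mu$ and $Q=e^{x/2}\mu$. These are probability measures with $T_{P,Q}=e^{-|\cdot|/2}*\mu$. Define $P',Q'$ in the same way from $\sigma^-$. For $w\in C_c^\infty$, use a small multiple of $\sigma=w/4-w''$.

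In that case the likelihood ratios lie in a compact subinterval of $(0,\infty)$, which we cover by a fine grid. For the first pair, replace $t=q/p$ by its conditional mean under $P$ given its cell. For the second, replace the ratio by a random endpoint of its cell, preserving the mean. Each new ratio is positive, takes finitely many values and has mean one, so it defines a positive finite pair.

Since $\min(e^{x/2},e^{-x/2}t)$ is concave in $t$, the new gap is at least $w$, and the win at $\beta$ persists. The new gap tends pointwise to $w$ as the grid is refined. By dominated convergence, the failure at $\gamma$ persists on a fine enough grid. ∎

A *test* $L$ is a finite real linear combination of translations and derivatives of any order. Call it *positive at* a finite index $\beta\ne0$ if $LK_\beta\ge0$ everywhere. Call it positive at $0$ if $Le^{sx}\ge0$ for all $|s|<1/2$.

**Lemma 4.** *If a test is positive at $\beta$ but not at $\gamma$, then $\beta\not\Rightarrow\gamma$. The counterexample can be chosen with a gap in $C_c^\infty$ that gives a win at every index where the test is positive.*

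*Proof.* Take $w=L\eta$, where $\eta\ge0$ is a small and narrow smooth bump. For every smooth $k$ we have $k*w=(Lk)*\eta$. Apply Proposition 1 and Lemma 3. ∎

We use three families of tests. Write $c_\beta=|\beta-1/2|$.

**Rate tests.** Since $K_\beta'/K_\beta=(1/2-\beta)\tanh(\beta x/2)$, the test $c+\partial$ is positive at $\beta$ exactly when $c\ge c_\beta$. This also holds at $\beta=0$.

**Analyticity tests.** Let $0<r<\pi/|\beta|$. For $\beta\neq 0$, the kernel $K_\beta$ is analytic in $|\operatorname{Im}z|<\pi/|\beta|$. The inequalities $\cos y\cosh x\le|\cosh(x+iy)|\le\cosh x$ show that $|K_\beta(x+\zeta)|\le CK_\beta(x)$ for real $x$ and $|\zeta|\le r$. By Cauchy's estimates, all the tests

$$
C\,n!\,r^{-n}\pm\partial^n,\qquad n\ge1,
$$

are positive at $\beta$. At $\beta=0$ this holds for any $r$, with $C=e^{r/2}$.

If they are all positive at $\gamma\ne0$, then the Taylor series of $K_\gamma$ at zero has radius at least $r$. For $\gamma\notin\mathcal H$, the exponent $1/\gamma-2$ is not a nonnegative integer, so $K_\gamma$ is singular at $i\pi/\gamma$. Hence $r\le\pi/|\gamma|$ for such $\gamma$.

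**Growth tests.** For $0<\beta<1/2$ and $\nu=1/\beta-2$, we have $e^{c_\beta|x|}\le K_\beta(x)\le2^\nu e^{c_\beta|x|}$. So for each $h>0$ the test

$$
k\mapsto k(\cdot+h)+k(\cdot-h)-2^{-\nu}e^{c_\beta h}k
$$

is positive at $\beta$.

### A.4 Proof of Proposition 2

The first row follows from Proposition 1. No finite index transfers to $\pm\infty$: for a bump $\eta$, the function $(c_\beta+\partial)\eta$ gives a win at $\beta$ but takes negative values. From now on both indices are finite. Every counterexample below comes from Lemma 4, so Lemma 3 and the product construction of §2.2 give the last claim of the proposition.

*Case (i): $\beta\le0$.* The analyticity tests exclude every $\gamma\notin[\beta,-\beta]\cup\mathcal H$. For $\gamma\in\mathcal H$, the binomial theorem writes $K_\gamma$ as a positive combination of exponentials $e^{sx}$ with $|s|<1/2$. Hence $0\Rightarrow\gamma$.

For $\beta<0$, apply Lemma 2 with $b=|\beta|$ and $c=|\beta|+1/2$. Among the indices with $|\gamma|\le b$, part 1 covers $\gamma<0$ and $\gamma>1/2$, part 2 covers $\gamma=0$, and part 3 covers $0<\gamma\le1/2$.

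*Case (ii): $0<\beta\le1/2$.* The rate test forces $\gamma\in[\beta,1-\beta]$, which settles $\beta=1/2$. Otherwise, the growth tests evaluated at zero force $2K_\gamma(h)\ge2^{-\nu}e^{(1/2-\beta)h}K_\gamma(0)$. Since $K_\gamma(h)\sim e^{(1/2-\gamma)h}$, we get $\gamma\le\beta$.

*Case (iii): $\beta>1/2$.* The rate test forces $\gamma\in[1-\beta,\beta]$. For such $\gamma$, apply Lemma 2 with $b=\beta$ and $c=\beta-1/2$. Part 1 covers $\gamma<0$ and $\gamma>1/2$, and part 2 covers $\gamma\in\{0,1/2\}$.

For $0<\gamma<1/2$, put $a=1/2-\gamma\le c$. Part 3 applies if $\gamma/2\le c$, that is, if $\beta\ge(1+\gamma)/2$. This is automatic for $\gamma\le1/3$, where $\gamma/2\le a$.

It remains to find the exact condition for $1/3<\gamma<1/2$. Here $2a<\gamma$, and (2) gives

$$
(a^2-\partial^2)K_\gamma=-2a(\gamma-2a)\,k_{\gamma,\gamma-a}<0. \tag{4}
$$

By (2), the same test is positive at $1-\gamma$. So there is no transfer from $\beta=1-\gamma$, and we may assume $a<c$.

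The function $h(x)=2\cosh(ax)-K_\gamma(x)$ is smooth and decays exponentially, as do its derivatives. Taking Fourier transforms in (4) and using (3),

$$
\hat h(\omega)=\frac{2a(\gamma-2a)M_{\gamma,\gamma-a}(i\omega)}{a^2+\omega^2}=\frac{\big|\Gamma\big(1-\frac{1/2+i\omega}\gamma\big)\big|^2}{\gamma\,|\Gamma(2-1/\gamma)|}>0 .
$$

Write $M=M_{\beta,c}$ and define

$$
\mu(x)=\frac{2\cosh(ax)}{M(a)}-\frac1{2\pi}\int\frac{\hat h(\omega)}{M(i\omega)}\cos(\omega x)\,d\omega .
$$

The ratio $\hat h(\omega)/M(i\omega)$ is positive. It decays exponentially by Stirling's formula, because $\gamma<\beta$. Convolving term by term gives $K_\beta*\mu=K_\gamma$, and

$$
\mu(x)\ge\mu(0)=\frac{2}{M(a)}\big(1-\Lambda(\beta,\gamma)\big).
$$

So $\Lambda\le1$ implies $\beta\Rightarrow\gamma$.

For the converse we use inversion operators in the manner of Hirschman and Widder (1955). Let $L_n(s)=\prod_{j<n}(1-s^2/(c+j\beta)^2)$. Iterating (2) shows that $L_n(\partial)$ is positive at $\beta$. By (3) and monotone convergence,

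$$
L_n(\partial)K_\gamma(0)=2L_n(a)-\frac1{2\pi}\int L_n(i\omega)\hat h(\omega)\,d\omega\ \longrightarrow\ M(0)\,\mu(0).
$$

If $\Lambda>1$, one of these tests is not positive at $\gamma$, and the transfer fails.

Thus $\{\beta>1/2:\beta\Rightarrow\gamma\}=\{\beta>1-\gamma:\Lambda(\beta,\gamma)\le1\}$. This set contains $(1+\gamma)/2$. It is upward closed, because $\beta'\Rightarrow\beta$ for $\beta'\ge\beta>1/2$. By Fatou's lemma, $\Lambda$ is lower semicontinuous in $\beta$, and the pole of its prefactor makes it tend to infinity as $\beta\downarrow1-\gamma$. So the set is $[\tau(\gamma),\infty)$, and (1) holds. ∎

### A.5 Proof of Proposition 3

For $0<\rho<1$, let $S,S_1,\dots,S_m$ be independent positive stable variables with $\mathbb Ee^{-tS}=e^{-t^\rho}$. We use the standard identities

$$
\sum_iS_iv_i\overset d=S\Big(\sum_iv_i^\rho\Big)^{1/\rho},\qquad\mathbb ES^r=\frac{\Gamma(1-r/\rho)}{\Gamma(1-r)}\quad(\operatorname{Re}r<\rho). \tag{5}
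$$

Such mixtures are a familiar way to change an exponent (Tawn, 1990). The continuation in Step 1 parallels the extension of Poisson–Dirichlet laws to infinite measures discussed by Haas et al. (2009).

*Step 1: transfers for $1/2\le\gamma<\beta$.* For $v\in[0,\infty)^m$, let

$$
N_r(v)=\frac{(\sum_iv_i)^r-\sum_iv_i^r}{r-1}.
$$

This is analytic in $\operatorname{Re}r>0$, including at $r=1$, and is nonnegative for real $r>0$. We claim that

$$
\mathbb E\,N_r(S_1v_1,\dots,S_mv_m)=\frac{\Gamma(2-r/\rho)}{\Gamma(2-r)}\,N_{r/\rho}(v_1^\rho,\dots,v_m^\rho),\qquad0<\operatorname{Re}r<2\rho. \tag{6}
$$

For $\operatorname{Re}r<\rho$ this follows from (5). To continue it, let $x_1\ge x_2\ge\dots\ge0$ and $s=\operatorname{Re}r\in(0,2)$. The mean value inequality gives, locally uniformly in $r$,

$$
\Big|\Big(\sum_ix_i\Big)^r-\sum_ix_i^r\Big|\le C\,(x_1^{s-1}x_2+x_2^s)\le2C\,(x_1x_2)^{s/2}.
$$

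For arguments in any order, the left side is therefore at most $2C\sum_{i<j}(x_ix_j)^{s/2}$. At $x_i=S_iv_i$ this is integrable when $s<2\rho$. The maximum principle handles the division by $r-1$. Both sides of (6) are thus analytic in the whole strip, which proves the claim.

For $\beta>0$, the function $\phi_\beta(t)$ is a linear function minus a positive multiple of $N_{1/\beta}(t_1^\beta,\dots,t_m^\beta)$. So a win at $\beta$ says that $\int N_{1/\beta}\big(((z_ip_i)^\beta)_i\big)$ is at least its primed counterpart, for every $z$.

Let $\gamma>1/2$, and set $\rho=\gamma/\beta$ and $r=1/\beta<2\rho$. Apply this inequality with weights $z_iS_i^{1/\beta}$ and take expectations. Tonelli's theorem and (6) give the win at $\gamma$. The case $\gamma=1/2$ follows by dominated convergence. No assumption on supports was used.

*Step 2: transfers for $\beta<\gamma\le0$, and to $\mathcal H$.* For $\gamma<0$, use (5) with $\rho=\gamma/\beta$ and $r=1/\beta<0$. It gives

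$$
\mathbb E\Big(\sum_iS_it_i^\beta\Big)^{1/\beta}=\mathbb ES^{r}\,\Big(\sum_it_i^\gamma\Big)^{1/\gamma},
$$

and hence the transfer. As $\gamma\uparrow0$, normalized weighted power means converge to weighted geometric means and are bounded by $\max_ip_i$. This gives the transfer to $0$.

We may take all densities positive, so the inequalities at index $0$ extend to zero exponents. The multinomial theorem then gives $0\Rightarrow_m1/k$ for each integer $k\ge2$.

*Step 3: $-\gamma\Rightarrow_m\gamma$ for $0<\gamma\le1/(m-1)$.* By Step 2 we may assume that $n=1/\gamma>m-1$ is not an integer. Let $\mathcal L$ be the class of finite Laplace transforms, on $(0,\infty)^m$, of positive measures on $[0,\infty)^m$. It is closed under sums, products and convergent positive mixtures of translates $v\mapsto v+y$ with $y\ge0$. We show that it contains $F(v)=(\sum_i1/v_i)^n$.

Apply the fundamental theorem of calculus in each variable $1/v_i$, starting from zero. This gives

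$$
F(v)=\sum_{\emptyset\ne A\subseteq[m]}n(n-1)\cdots(n-|A|+1)\int_{(0,\infty)^A}G_A(v+y)\,dy,\qquad G_A(v)=\prod_{i\in A}v_i^{-2}\Big(\sum_{i\in A}\frac1{v_i}\Big)^{n-|A|}.
$$

All coefficients are positive. Write $n-|A|=j-s$ with an integer $j\ge0$ and $0<s<1$. The factor $(\sum_A1/v_i)^j$ lies in $\mathcal L$.

For the remaining factor we use a Gaussian integral, a standard source of complete monotonicity (see Scott and Sokal, 2014). Variances of independent Gaussian vectors add, so for some $C>0$,

$$
\int_{(\mathbb R^4)^A}\Big|\sum_{i\in A}x_i\Big|^{-2s}e^{-\sum_Av_i|x_i|^2}dx=C\prod_{i\in A}v_i^{-2}\Big(\sum_{i\in A}\frac1{v_i}\Big)^{-s}.
$$

The left side lies in $\mathcal L$. Hence so do $G_A$ and $F$.

Since $F$ is homogeneous of degree $-n$, uniqueness of Laplace transforms makes its measure homogeneous of degree $n$. Polar coordinates then give $F(v)=\int\langle\theta,v\rangle^{-n}\kappa(d\theta)$ for a positive measure $\kappa$ on the simplex. At $v_i=t_i^{-\gamma}$ this reads

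$$
\Big(\sum_it_i^\gamma\Big)^{1/\gamma}=\int\Big(\sum_i\theta_it_i^{-\gamma}\Big)^{-1/\gamma}\kappa(d\theta).
$$

The inequalities at index $-\gamma$ extend to zero $\theta_i$ by monotone convergence, since the densities are positive. Integrating them proves the transfer. Together with Step 2, this gives all the claimed transfers for $\beta\le0$.

*Step 4: necessity.* Repeating a member of both tuples does not affect dominance. So counterexamples with fewer members remain valid, and all exclusions of Proposition 2 apply.

For $3\le j\le m$ we construct two $j$-tuples $\mathbf E$ and $\mathbf O$. The tuple $\mathbf E$ has one outcome for each $A\subseteq[j]$ with $j-|A|$ even, and $\mathbf O$ has one for each $A$ with $j-|A|$ odd. The $i$-th distribution gives outcome $A$ mass $\varepsilon(1+\mathbf 1_{i\in A})$. One further outcome carries the remaining mass $1-3\cdot2^{j-2}\varepsilon>0$.

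Then $J_\beta(z;\mathbf E)-J_\beta(z;\mathbf O)$ is $\varepsilon$ times the mixed difference of the integrand over $[1,2]^j$. Direct differentiation, including at $\beta=0$ and $\beta=1$, shows that the mixed derivative $\partial_1\cdots\partial_j$ of the integrand has everywhere the sign of $-\Pi_j(\beta)$, where

$$
\Pi_j(\beta)=\prod_{k=2}^{j-1}(1-k\beta).
$$

So $\mathbf E\succeq_\beta\mathbf O$ exactly when $\Pi_j(\beta)\ge0$, and $\mathbf O\succeq_\beta\mathbf E$ exactly when $\Pi_j(\beta)\le0$.

For $\beta\ge1/2$, taking $j=3$ excludes $\gamma<1/2$. For $\beta\le0$, all $\Pi_j(\beta)$ are positive. If $\gamma>1/(m-1)$ and $\gamma\notin\mathcal H$, let $k\ge2$ be the least integer with $k\gamma>1$. Then $k+1\le m$ and $\Pi_{k+1}(\gamma)<0$, which excludes $\gamma$. ∎

### A.6 Proof of Proposition 4

By Lemma 1, $W$ is $\alpha$-more capable than $V$ exactly when the rows of $V$ win against the rows of $W$ at index $\alpha$. Input distributions with zero entries follow by continuity. The first two claims now follow from Propositions 2 and 3.

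For the third, van Dijk (1997) shows that $W$ is less noisy than $V$ if and only if $I_1(\lambda,W)-I_1(\lambda,V)$ is concave in $\lambda$. For rows $P,Q$ and input distribution $(\lambda,1-\lambda)$,

$$
\frac{d^2I_1}{d\lambda^2}=-\int\frac{(p-q)^2}{\lambda p+(1-\lambda)q}=-\frac{1+J_{-1}\big((\tfrac1{1-\lambda},\tfrac1\lambda);P,Q\big)}{\lambda(1-\lambda)}.
$$

So the less noisy order corresponds to index $-1$, and Proposition 2 applies. ∎

### A.7 Proof of Proposition 5

Proposition 2 shows that both sets are intervals containing $1$, and that $u\le v\le u+1$. Finite endpoints belong to the intervals by dominated convergence. If $u=\infty$, then $w\ge0$, because $K_\beta/\int K_\beta$ tends weakly to $\delta_0$ as $\beta\to\infty$. Identical pairs realize this case.

Now fix finite $u,v$ in the stated range. Let $\gamma_1,\gamma_2,\dots$ enumerate the numbers $u+1/j$ and $1-v-1/j$ for $j\ge1$. For each $n$, some test is positive at both $u$ and $1-v$ but not at $\gamma_n$:

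- For $\gamma_n>u$, use an analyticity test with $\pi/\gamma_n<r<\pi/u$. This works because $|1-v|\le u$.
- For $\gamma_n<1-v$, use the rate test with $c=v-1/2$. This works because $u\le v$.

Lemma 4 gives $w_n\in C_c^\infty$ with wins at $u$ and $1-v$, and a point $y_n$ with $(K_{\gamma_n}*w_n)(y_n)=-\delta_n<0$. Scale $w_n$ so that $\int e^{|x|/2}|w_n/4-w_n''|\le2^{-n-1}$. For any $x_n\ge0$, Lemma 3 shows that

$$
w=\sum_ne^{-x_n/2}\,w_n(\cdot-x_n)
$$

is a gap, and it gives wins at $u$ and $1-v$.

In $(K_{\gamma_n}*w)(x_n+y_n)$, the $n$-th term is $-\delta_ne^{-x_n/2}$. With $x_1,\dots,x_{n-1}$ fixed, the earlier terms are $O(e^{-c_{\gamma_n}x_n})$, where $c_{\gamma_n}>1/2$. Since $K_{\gamma_n}\le1$, the later terms total at most $\sum_{j>n}e^{-x_j/2}\|w_j\|_1$.

Choose the $x_n$ recursively so large that, for every $n$, each of these two contributions is below $\frac13\delta_ne^{-x_n/2}$. Then the win fails at every $\gamma_n$, and the endpoints are exactly $u$ and $v$. ∎
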